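# The Exact Cost of Cross-Validation with Nonstationary and Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandi, Corradi and Wilhelm (2016) show that leave-one-out cross-validation asymptotically minimizes the average squared error of a kernel regression on a β-recurrent Markov chain. Their theorem gives no rate, compares only bandwidths of smaller order than the optimal one, and leaves endogenous errors open. We remove these limitations. Let $N$ be the number of observations in the region of interest. Over a range of bandwidths containing the optimal order, the average squared error of cross-validation exceeds the smallest attainable one by $O_p(N^{-1}+\Delta^2)$, where $\Delta$ measures the endogeneity bias. Neither term can be improved. With martingale difference errors, $N$ times the excess has the same scaled $\chi^2_1$ limit as with independent data. This holds for Harris recurrent chains with unrestricted return times, and for integrated, nearly integrated and fractionally integrated linear processes. For these linear processes, the excess remains $O_p(N^{-1})$ when the errors are endogenous, serially correlated and have only two moments.

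*Keywords:* Bandwidth Selection, Recurrence, Nonlinear Cointegration, Endogeneity.

## 1 Introduction

Kernel regression does not need a stationary regressor. Its limit theory is known for null recurrent Markov chains (Karlsen and Tjøstheim (2001), Karlsen et al. (2007)) and for integrated regressors that are correlated with the errors (Wang and Phillips (2009), Duffy (2015)). In these models, precision depends on the number $N$ of observations in the region of interest. This number is random and grows at an unknown rate, which makes a data-driven bandwidth especially valuable.

Cross-validation is well understood under weak dependence. Härdle and Marron (1985) prove its asymptotic optimality for independent data. Härdle, Hall and Marron (1988) find its exact cost: the selected bandwidth has relative error of order $n^{-1/10}$, and the excess Average Squared Error (ASE) is of order $n^{-1}$, with a chi-square limit. Härdle and Vieu (1992) and Xia and Li (2002) study mixing data. Benhenni et al. (2021) obtain the limit law for related criteria with a fixed design and stationary martingale difference errors having more than sixteen moments.

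Less is available without stationarity. Delattre and Gaïffas (2011) and Bandi et al. (2011) study other selectors, which are rate optimal up to logarithms. Sun and Li (2011) cross-validate varying coefficient models with a stationary smoothing variable. Wang and Phillips (2023) derive the order of the optimal pointwise bandwidth in nonlinear cointegration.

The closest result is Theorem 1 of Bandi, Corradi and Wilhelm (2016), henceforth BCW. For a β-recurrent chain with iid errors, it states that the ASE of cross-validation, divided by the smallest ASE in the search set, tends to one. No rate is given, and endogenous errors are left for future work. Moreover, the search set lies below a multiple of $N^{-\bar\eta}$ with $\bar\eta>1/5$, so it excludes the optimal order $N^{-1/5}$.

This paper improves that theorem in three ways.

1. The search set may extend from $N^{-\eta_0}$, for any $\eta_0<1$, to any upper limit that tends to zero.
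2. The regressor need not be Markov. The errors may be endogenous and serially correlated, and need only two moments.
3. We obtain the exact order of the excess ASE and, for martingale difference errors with more than two moments, its limit law.

We ask more than BCW in two respects, both under the researcher's control. The region of interest is an interval, and the kernel must have some smoothness, which rules out the uniform kernel.

The plan of differentiating the two criteria in the bandwidth comes from Härdle, Hall and Marron (1988). The new difficulty is that the kernel weights depend on future regressors, and hence on current errors. Conditioning on the regressors does not help, since in an autoregression they determine the errors. We instead bound the errors as a random measure in a negative Sobolev norm. That bound applies to all test functions at once, however they depend on the sample.

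Section 2 presents the model. Section 3 proves optimality and gives the rate. Section 4 shows that the rate is exact. Section 5 verifies the assumptions for three classes of processes, and Section 6 concludes. Proofs are in the appendix.

## 2 The Model

We observe real variables $(X_t,Y_t)$, $1\le t\le n$, adapted to a filtration $(\mathcal F_t)$, with
$$Y_t=\mu(X_t)+u_t. \tag{1}$$
The law of the data may depend on $n$. An autoregression is the case $Y_t=X_{t+1}$.

Fix compact intervals $\mathcal C$ and $\mathcal D$ of positive length, with $\mathcal C$ in the interior of $\mathcal D$. Let $\xi_m(I)=\#\{t\le m:X_t\in I\}$, $N_m=\xi_m(\mathcal C)$, $\xi=\xi_n$ and $N=N_n$. With $K_h(v)=K(v/h)/h$, the Nadaraya–Watson estimator is
$$\widehat\mu_h(x)=\frac{\sum_tY_tK_h(X_t-x)}{\sum_tK_h(X_t-x)}.$$
Write $\widehat\mu_{t,h}$ for the estimator computed without observation $t$. The bandwidth $\widehat h$ minimizes
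$$CV(h)=\frac1N\sum_t\big(Y_t-\widehat\mu_{t,h}(X_t)\big)^2\,1_{\mathcal C}(X_t) \tag{2}$$
over a possibly random interval $H_n=[\underline h_n,\overline h_n]$. Throughout, for some $\eta_0<1$,
$$P(\underline h_n\ge N^{-\eta_0})\to1,\qquad \overline h_n=o_p(1). \tag{3}$$

Let $\mathcal K$ be the class of absolutely continuous functions on $\mathbb R$ that vanish outside $[-1,1]$ and whose derivative has bounded variation.

**Assumption 1.** *The function $\mu$ is twice continuously differentiable on $\mathcal D$. The kernel $K\in\mathcal K$ is a probability density with mean zero.*

We call $K$ *smooth* if also $K',K''\in\mathcal K$. The Epanechnikov kernel satisfies Assumption 1, and the triweight kernel is smooth.

**Assumption 2.** *There are constants $a=a_n\to\infty$ and positive random functions $\lambda\in C^2(\mathcal D)$, depending on $n$, such that:*

1. *$\sup_{\mathcal D}(\lambda+|\lambda'|+|\lambda''|)=O_p(a)$ and $\sup_{\mathcal D}1/\lambda=O_p(1/a)$.*
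2. *For every $\delta>0$, with the supremum over intervals $I\subset\mathcal D$,*
$$\sup_I\frac{|\xi(I)-\int_I\lambda|}{(1+a|I|)^{1/2}}=O_p(a^\delta).$$

Thus the regressors fill $\mathcal D$ about as evenly as a Poisson sample with intensity $\lambda$. The intensity may depend on the whole sample, and need not converge. Both $N/a$ and $a/N$ are $O_p(1)$. The procedure uses neither $a$ nor $\lambda$.

**Assumption 3.** *The variables $u_t1_{\mathcal D}(X_t)$ are square integrable, and:*

1. *There are $\mathcal F_{t-1}$-measurable functions $\gamma_t\in L^2(\mathcal D)$ with $E[u_t1_I(X_t)|\mathcal F_{t-1}]=\int_I\gamma_t$ for all intervals $I\subset\mathcal D$.*
2. *Let $\omega_t(I)=E[u_t^21_I(X_t)|\mathcal F_{t-1}]$. For every $\eta<1$, $\sum_t\omega_t(I)=O_p(a|I|)$ uniformly over intervals $I\subset\mathcal D$ with $|I|\ge a^{-\eta}$.*
3. *$a/\sum_tu_t^21_{\mathcal C}(X_t)=O_p(1)$.*
4. *$\Delta^2:=N^{-2}\int_{\mathcal D}\{(\sum_t\gamma_t)^2+\sum_t\gamma_t^2\}=o_p(N^{-4/5})$.*

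Endogeneity shifts the estimator by roughly $\sum_t\gamma_t/\lambda$. Assumption 3.4 asks that this shift be small relative to the usual nonparametric error.

**Remark 1.** Suppose that $X_t$ is $\mathcal F_{t-1}$-measurable, and that $u_t$ has zero conditional mean and bounded conditional variance when $X_t\in\mathcal D$. Suppose also that $P(|u_t|>c\,|\mathcal F_{t-1})\ge c>0$ whenever $X_t$ lies in some interval $I_0\subset\mathcal C$ of positive length. Then Assumption 2 implies Assumption 3, with $\Delta=0$. Indeed, $\sum_t\omega_t\le C\xi$, and by Lenglart's inequality at least $c\,\xi(I_0)-O_p(\sqrt a)$ observations in $I_0$ have $|u_t|>c$. □

## 3 Optimal Bandwidth for Conditional Mean Estimates

The benchmark is the infeasible bandwidth $\widetilde h$ that minimizes, over $H_n$, the ASE
$$d_A(h)=\frac1N\sum_t\big(\widehat\mu_h(X_t)-\mu(X_t)\big)^21_{\mathcal C}(X_t).$$
Let $\kappa=\int v^2K(v)dv$ and $k_2=\int K^2$, and define
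$$B=\kappa\Big(\frac{\mu''}2+\frac{\mu'\lambda'}\lambda\Big),\qquad \overline B=\frac1N\int_{\mathcal C}B^2\lambda,\qquad V=k_2\sum_t\frac{u_t^21_{\mathcal C}(X_t)}{\lambda(X_t)}.$$
The variables $\overline B$, $V$ and $1/V$ are $O_p(1)$. We call the bias *nondegenerate* if $1/\overline B=O_p(1)$. We will approximate $Nd_A(h)$ by
$$A(h)=V/h+N\overline Bh^4,\qquad\text{which is minimized at }h^*=\big(V/(4N\overline B)\big)^{1/5}. \tag{4}$$

Some notation is needed for the lemmas. Let $h_0=a^{-1/5}$. By Eq. (3), with probability tending to one $H_n$ lies in a nonrandom interval $\mathcal H=[a^{-\eta},h_1]$, where $1/5<\eta<1$, $h_1\to0$ and $h_1/h_0\to\infty$. We write $F\lesssim G$ if $\sup_{\mathcal H}|F|/G=O_p(1)$, and $F\ll G$ if this supremum is $o_p(1)$. A *central range* is an interval $[h_0/C,Ch_0]$. Set $\Gamma=\sqrt N\Delta$, $\delta=(1-\eta)/20$ and
$$R=h^{-1}+ah^4,\qquad \ell=1+|\log(h/h_0)|,\qquad \epsilon_h=a^\delta(ah)^{-1/2},$$
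$$W=\ell h^{-1/2}+\sqrt R,\qquad \rho=(h+\epsilon_h)W+a^\delta h^{1/2}.$$
Here $R$ bounds the order of $A$, and $\rho W$ will be the order of the remainders. We have $R\ge a^{1/5}$, $\Gamma=o_p(a^{1/10})$ and, as checked in the appendix,
$$W+\ell\sqrt R\le Ca^{-1/10}R,\quad \rho\le CW,\quad \rho W\ll R,\quad \rho W\le Ca^\delta\text{ on central ranges}. \tag{5}$$

Regard $\xi$ and $\nu=\sum_tu_t\delta_{X_t}$ as measures on $\mathcal D$. For a signed measure $m$, write $m_{\mathcal C}$ for its restriction to $\mathcal C$, $m(g)=\int g\,dm$, and $L_hm(x)=\int L_h(y-x)m(dy)$. Define
$$\|g\|_h^2=\int_{\mathcal C}(g^2+h^2g'^2),\qquad \|m\|_{-h}^2=\int\frac{|\int e^{izy}m(dy)|^2}{1+h^2z^2}\,dz.$$
Finally, $\partial$ denotes differentiation with respect to $\log h$. In Lemmas 2–4, $k=0$ in general, and $k\in\{0,1,2\}$ if $K$ is smooth.

**Lemma 1.** *Let Assumptions 2 and 3 hold. Let $L,\widetilde L\in\mathcal K$, and let $\phi$ be a random $C^1$ function with $\sup_{\mathcal C}(|\phi|+|\phi'|)=O_p(1)$.*

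*(a) $\|\nu\|_{-h}+\|\nu_{\mathcal C}\|_{-h}\lesssim\sqrt a\,W$.*

*(b) If $g_h$ is nonrandom, $|g_h|\le C$ and $|g_h-g_{h'}|\le C|\log(h'/h)|$, then*
$$|\nu_{\mathcal C}(\phi g_h)|+\Big|\int_{\mathcal C}\phi g_h\,L_h\nu\Big|\lesssim\sqrt a\,(\ell+\Gamma).$$

*(c) If $G_h(y,x)$ is $L_h(y-x)\phi(x)1_{\mathcal C}(x)$ or $\int_{\mathcal C}L_h(y-z)\widetilde L_h(x-z)\phi(z)dz$, then*
$$\sum_{s\ne t}u_su_tG_h(X_s,X_t)\lesssim a(1+\Gamma)W.$$

Lemma 1 contains the martingale estimates behind Theorem 1. It uses only second moments, and $\phi$ may depend on the whole sample.

**Lemma 2.** *Let Assumptions 1–3 hold, and define*
$$v_h=\frac{K_h\nu}\lambda,\qquad b_h(x)=\int K_h(y-x)\{\mu(y)-\mu(x)\}dy+h^2\kappa\frac{\mu'\lambda'}\lambda(x).$$
*Then $r_h=\widehat\mu_h-\mu-v_h-b_h$ satisfies $\|\partial^kr_h\|_h\lesssim\rho/\sqrt a$. Also $\|\partial^kv_h\|_h+\|\partial^kb_h\|_h\lesssim W/\sqrt a$.*

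Lemma 2 replaces the denominator of the estimator by $\lambda$. The remainder is small in the norm dual to that of Lemma 1(a), so its dependence on the errors is harmless.

**Lemma 3.** *Under Assumptions 1–3, $\partial^k(Nd_A-A)\ll R$.*

Lemma 3 gives the shape of the ASE and, for a smooth kernel, its curvature. It remains to compare the two criteria. Define
$$D(h)=N\,CV(h)-Nd_A(h)-\sum_tu_t^21_{\mathcal C}(X_t),$$
$$Z(h)=\sum_{s\ne t}u_su_tK_h(X_s-X_t)\frac{1_{\mathcal C}(X_t)}{\lambda(X_t)}+\nu_{\mathcal C}(b_h).$$

**Lemma 4.** *Under Assumptions 1–3, $\partial^k(D+2Z)\lesssim\rho W$ and $\partial^kZ\lesssim(1+\Gamma)a^{-1/10}R$.*

The four lemmas give the first main result.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If the bias is nondegenerate, or if $\overline h_n=O_p(N^{-1/5})$, then*
$$\frac{d_A(\widehat h)}{\inf_{H_n}d_A}\xrightarrow{p}1,\qquad \frac{\widehat h}{\widetilde h}\xrightarrow{p}1.$$

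*(ii) Suppose that the bias is nondegenerate, $K$ is smooth, and*
$$N^{1/5}\underline h_n\xrightarrow{p}0,\qquad N^{1/5}\overline h_n\xrightarrow{p}\infty. \tag{6}$$
*Then $\inf_{H_n}d_A$ is of exact order $N^{-4/5}$ in probability, and*
$$d_A(\widehat h)-\inf_{H_n}d_A=O_p\big(N^{-1}+\Delta^2\big),\qquad \frac{\widehat h}{\widetilde h}-1=O_p\big(N^{-1/10}+N^{2/5}\Delta\big).$$

When $\Delta^2=O_p(N^{-1})$, the ratio of the two errors is therefore $1+O_p(N^{-1/5})$. The same expansions show why the larger search set matters.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $\overline h_n=\overline cN^{-\bar\eta}$ with $\bar\eta>1/5$, as in BCW. Then $\widehat h/\overline h_n\to1$ in probability, and $d_A(\widehat h)$ is of exact order $N^{\bar\eta-1}$.*

On that set, cross-validation asymptotically returns the upper endpoint. Its ASE exceeds the order $N^{-4/5}$ by the diverging factor $N^{\bar\eta-1/5}$.

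## 4 Limit Law of the Cross-Validated Bandwidth

We now show that both terms in Theorem 1(ii) are needed. For the first, we derive a limit law under martingale difference errors.

**Assumption 4.**

1. *$X_t$ is $\mathcal F_{t-1}$-measurable. When $X_t\in\mathcal D$, $E[u_t|\mathcal F_{t-1}]=0$, $E[u_t^2|\mathcal F_{t-1}]=\sigma^2(X_t)$ and $E[|u_t|^q|\mathcal F_{t-1}]\le C$ for some $q>2$. The function $\sigma$ is fixed, continuous and not identically zero on $\mathcal C$.*
2. *$E\xi(\mathcal D)=O(a)$, and $\lambda=Np$ for a fixed function $p$ with $\int_{\mathcal C}p=1$. The bound in Assumption 2.2 holds for $\max_{m\le n}|\xi_m(I)-N_m\int_Ip|$.*
3. *For every compactly supported Lipschitz function $\psi$, the martingale $F_t=E[\psi(N/a)|\mathcal F_t]$ satisfies $E\sum_t1_{\mathcal D}(X_t)|F_t-F_{t-1}|=o(\sqrt a)$.*

By Remark 1 and the Paley–Zygmund inequality, Assumptions 2 and 4.1 imply Assumption 3 with $\Delta=0$. The expectation in Assumption 4.3 is always $O(\sqrt a)$ under Assumption 4.2. The condition says that a typical visit to $\mathcal D$ reveals little about the final count $N$. It is used because $N/a$ need not converge in probability, a difficulty also addressed by Wang (2014). Here $N/a$ need not even converge in distribution.

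Let $V_0=k_2\int_{\mathcal C}\sigma^2$ and
$$\Sigma=2\int v^2K'(v)^2dv\int_{\mathcal C}\sigma^4+\frac{V_0}{\overline B}\int_{\mathcal C}B^2\sigma^2p,$$
where $\overline B=\int_{\mathcal C}B^2p$ is now a constant.

**Lemma 5.** *Let Assumptions 1, 2 and 4 hold, with $K$ smooth and symmetric and $\overline B>0$. Then $V\xrightarrow{p}V_0$. For any random $h_n$ with $h_n/h^*\xrightarrow{p}1$, we have $\sqrt{h^*}\,\partial Z(h_n)\xrightarrow{d}\mathcal N(0,\Sigma)$.*

The limit is normal, and not mixed normal, because the randomness of $h^*$ offsets that of $N$.

**Theorem 2.** *Under the conditions of Lemma 5 and Eq. (6),*
$$N\Big(d_A(\widehat h)-\inf_{H_n}d_A\Big)\xrightarrow{d}\frac{2\Sigma}{5V_0}\chi^2_1,\qquad N^{1/10}\Big(\frac{\widehat h}{\widetilde h}-1\Big)\xrightarrow{d}\mathcal N\Big(0,\ \frac{4\Sigma}{25V_0^2}\Big(\frac{V_0}{4\overline B}\Big)^{1/5}\Big).$$

**Remark 2.** Persistence enters these limits only through $N$ and $p$. If $\sigma$ is constant, then
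$$\frac{2\Sigma}{5V_0}=\frac{2\sigma^2}5\Big(1+\frac2{k_2}\int v^2K'(v)^2dv\Big),$$
which is $1.12\,\sigma^2$ for the triweight kernel. □

The second term in Theorem 1(ii) is attained in a simple example.

**Proposition 1.** *Let $X_t$ be iid uniform on $\mathcal D$, $\mu(x)=x^2$ and $u_t=z_t+\delta_n$, where the $z_t$ are iid standard normal and independent of the regressors. Let $K$ be smooth and Eq. (6) hold. If $n\delta_n^2\to\infty$ and $n^{4/5}\delta_n^2\to0$, then $\Delta^2$ is of exact order $\delta_n^2$, and*
$$d_A(\widehat h)-\inf_{H_n}d_A=(2/5+o_p(1))\delta_n^2.$$

## 5 Recurrent and Integrated Regressors

### 5.1 The Markov case

**Proposition 2.** *Let $X_t$ be a Harris recurrent Markov chain with respect to $(\mathcal F_{t-1})$, with fixed transition kernel and any fixed initial law. Suppose that $\mathcal D$ is covered by finitely many small sets, and that the invariant measure $\pi$, normalized by $\pi(\mathcal C)=1$, has a positive $C^2$ density $p$ on $\mathcal D$. Then Assumptions 2, 4.2 and 4.3 hold.*

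No index β, transition density or aperiodicity is required. The chains of BCW satisfy these conditions, and their innovations are iid with more than two moments. Hence, for our kernels and intervals and for nondegenerate noise, Theorem 1(i) contains their Theorem 1 and Corollary 1. If $K$ is smooth and symmetric and $\overline B>0$, Theorem 2 applies to their model with no further condition on the process.

### 5.2 The endogenous regression case

Let $(e_t,\varepsilon_t)$, $t\in\mathbb Z$, be iid with mean zero and finite variances, and let them generate $(\mathcal F_t)$. Consider
$$S_t=S_t^0+\sum_{j=0}^{t-1}c_je_{t-j},\qquad c_0=1,$$
where the $S_t^0$ are $\mathcal F_0$-measurable. Both $S_t^0$ and $c_j$ may depend on $n$.

**Assumption 5.**

1. *For some $\alpha\in(1/3,1)$, $|c_j|\le C(1+j)^{\alpha-1/2}$ for $j\le n$, and $|c_j|\ge C^{-1}j^{\alpha-1/2}$ for $C\le j\le n$.*
2. *$e_t$ has an absolutely continuous density $f$ with $f(y)+|f'(y)|\le C/(1+y^2)$.*
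3. *The finite-dimensional laws of $n^{-\alpha}S_{\lfloor nv\rfloor}$, $0<v\le1$, converge to those of a continuous process whose occupation density on $[0,1]$ is almost surely continuous and positive at zero.*

Unit root and local-to-unity processes with short-memory linear increments are standard examples with $\alpha=1/2$. Fractionally integrated processes of order $\alpha+1/2$ give the other values. The limits are Brownian motion, the Ornstein–Uhlenbeck process and fractional Brownian motion.

**Proposition 3.** *Let Assumption 5 hold, and take $a=n^{1-\alpha}$ and $\lambda=N/|\mathcal C|$.*

*(i) Let $X_t=S_t$ and $u_t=\varepsilon_t+\sum_{j\ge1}\psi_j\varepsilon_{t-j}$ with $\sum_jj|\psi_j|<\infty$. Suppose that $E[\varepsilon_t^2|e_t=y]f(y)\le C/(1+y^2)$ and $\sup_bP(|\varepsilon_t-b|\le c\,|\,e_t)\le1-c$ for some $c>0$. Then Assumptions 2 and 3 hold, and $\Delta^2=O_p(N^{-1})$.*

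*(ii) If $X_t=S_{t-1}$, then Assumptions 2, 4.2 and 4.3 hold.*

Jointly normal shocks with any correlation in $(-1,1)$ satisfy the conditions of part (i). The bias is nondegenerate whenever $\mu$ is not affine on $\mathcal C$. Ordinary leave-one-out cross-validation then has excess ASE $O_p(N^{-1})$ in this structural cointegrating regression. This answers the endogeneity question in Section 3.1 of BCW for such models. Part (ii) covers predictive regressions.

### 5.3 Unrestricted dynamics

**Proposition 4.** *Suppose that, given its past, $X_t$ has a density $f_t$ which is $C^2$ on $\mathcal D$ and satisfies $|f_t'|+|f_t''|\le Cf_t$ there. If $N/a$ and $a/N$ are $O_p(1)$ for some constants $a\to\infty$, then Assumption 2 holds with $\lambda=\sum_tf_t$.*

For example, $X_t$ may be any function of the date and of its whole past, plus an independent logistic or Student innovation, provided $N$ has a nonrandom order of growth. Breaks and time-varying persistence are allowed.

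## 6 Conclusions

Once the sample size is replaced by the number of visits to the region of interest, cross-validation has the same cost for recurrent and integrated regressors as for independent ones. With integrated regressors, endogeneity and serial correlation do not increase the order of this cost. We have not derived the limit law under endogeneity, nor treated a region that grows with the sample.

## A Proofs

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### A.1 Proofs of Section 3

**Rates.** With $h=yh_0$ we have $R=a^{1/5}(y^{-1}+y^4)$. This gives the first, second and fourth statements in Eq. (5). For the third, if $h\le h_0$ then $h+\epsilon_h\le2a^{-\delta}$ and $W\le C\sqrt R\log a$. If $h\ge h_0$, then $h+\epsilon_h\to0$ uniformly and $W\le C\sqrt R$. In both cases $a^\delta W\ll R$.

**Pathwise inequalities.** Partition $\mathcal D$ into *cells*: intervals with lengths in $[h,2h]$, each contained in $\mathcal C$ or disjoint from it. On a cell $I$,
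$$\sup_Ig^2\le h^{-1}\int_Ig^2+2\int_I|gg'|. \tag{7}$$
Let $\zeta=\xi-\lambda\,dx$. If $g$ vanishes outside a subinterval of $\mathcal D$ of length at most $2h$, then Assumption 2.2 and integration by parts give
$$\zeta(g)\lesssim ah\epsilon_h\,\mathrm{TV}(g), \tag{8}$$
where TV is total variation on $\mathbb R$. In particular, $\xi(I)\lesssim ah$ for all cells. Summing Eqs. (7) and (8) over cells yields
$$\xi_{\mathcal C}(g^2)\lesssim a\|g\|_h^2,\qquad \zeta_{\mathcal C}(fg)\lesssim a\epsilon_h\|f\|_h\|g\|_h. \tag{9}$$
The random constants in Eqs. (8) and (9) do not depend on $f$ or $g$.

For $L\in\mathcal K$ and a finite signed measure $m$,
$$|m_{\mathcal C}(g)|\le C\|m_{\mathcal C}\|_{-h}\|g\|_h,\qquad \|L_hm\|_h\le C\|m\|_{-h}. \tag{10}$$
For the first inequality, extend $g$ by reflection, cut it off within distance $h$ of $\mathcal C$, and use Fourier inversion and Cauchy–Schwarz. The second follows from Plancherel's identity, since the Fourier transform of $L$ is $O((1+z^2)^{-1})$.

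Also, $\|L_h\|_2+h\|L_h'\|_2\le Ch^{-1/2}$. Since $L'$ has bounded variation, for $h\le h'\le2h$ and $\epsilon=\log(h'/h)$ we have
$$\|L_h-L_{h'}\|_1+h^{1/2}\|L_h-L_{h'}\|_2\le C\epsilon,\qquad h^{3/2}\|L_h'-L_{h'}'\|_2\le C\epsilon^{1/2}. \tag{11}$$

**Chaining.** Let $Y(h)$ be a continuous process in a normed space, and let $w(h)$ be a multiple of a fixed power of $h$. Suppose that $E\|Y(h)\|^2\le w(h)^2$ and $E\|Y(h)-Y(h')\|^2\le w(h)^2\epsilon^{3/2}$. Kolmogorov's chaining bound on each interval $[2^jh_0,2^{j+1}h_0]$, together with $\sum_j(1+|j|)^{-2}<\infty$, gives
$$E\sup_{\mathcal H}\|Y\|^2/(\ell w)^2\le C. \tag{12}$$
It also gives asymptotic equicontinuity of $Y/w$ in $\log h$ on central ranges.

**Proof of Lemma 1.** Let $\iota_t$ indicate that $\sum_{s\le t}\omega_s(I)\le C_0a|I|$ for all intervals with $|I|\ge a^{-\eta}$. This indicator is predictable and nonincreasing in $t$. For large $C_0$, the event $\{\iota_n=1\}$ has probability arbitrarily close to one, so it suffices to prove the bounds there.

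The measures $\nu_t^0=\iota_t(u_t\delta_{X_t}-\gamma_t\,dx)$ on $\mathcal D$ are martingale differences. For predictable $g$, the conditional variance of $\nu_t^0(g)$ is at most $\iota_t\omega_t(g^2)$. On $\{\iota_n=1\}$ we have $\nu=\nu^0+\gamma\,dx$, where $\nu^0=\sum_t\nu_t^0$ and $\gamma=\sum_t\gamma_t$. Moreover,
$$\|\gamma\|_2^2+\sum_t\|\gamma_t\|_2^2=N\Gamma^2,\qquad \sum_tu_t^21_I(X_t)=O_p(a|I|) \tag{13}$$
for nonrandom intervals $I\subset\mathcal D$ with $|I|\ge a^{-\eta}$. The second bound follows from Markov's inequality.

(a) We have $E|\int e^{izy}\nu^0(dy)|^2\le Ca$, so $E\|\nu^0\|_{-h}^2\le Ca/h$. The norm is monotone in $h$, so summing over $h=2^jh_0$ gives $\|\nu^0\|_{-h}\lesssim\ell\sqrt{a/h}$. Also $\|\gamma\,dx\|_{-h}\le C\|\gamma\|_2\lesssim\sqrt a\,\Gamma\lesssim\sqrt a\,W$. The same argument applies to $\nu_{\mathcal C}$.

For (b) and (c), write $\mathcal C=[x_0,x_1]$ and
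$$\phi1_{\mathcal C}=\phi(x_0)1_{\mathcal C}+\int_{\mathcal C}\phi'(z)1_{[z,x_1]}\,dz.$$
The statistics are linear in $\phi1_{\mathcal C}$, and the bounds below are uniform in $z$. By Fubini's theorem we may therefore replace $\phi1_{\mathcal C}$ by the indicator of a nonrandom interval $J$.

(b) Both statistics now have the form $\nu(\widetilde g_h)$. By Eq. (11), $\widetilde g_h$ is nonrandom, bounded and Lipschitz in $\log h$. Eq. (12) gives $\nu^0(\widetilde g_h)\lesssim\sqrt a\,\ell$, and $|\int\widetilde g_h\gamma|\le C\|\gamma\|_2$.

(c) Consider any nonrandom kernel $G(y,x)=\phi_1(y)\phi_2(x)H(y,x)$ with $|\phi_i|\le C$ and $H$ Lipschitz. Let $\alpha_0$ bound the $L^2$ norms of all sections $H(y,\cdot)$ and $H(\cdot,x)$, and let $\alpha_1$ bound those of their derivatives. Put
$$M_t(x)=\sum_{s\le t}\nu_s^0\big(\phi_1H(\cdot,x)\big).$$
Doob's inequality gives $\int E\max_tM_t^2\le Ca\alpha_0^2$ and $\int E\max_tM_t'^2\le Ca\alpha_1^2$. By Eq. (7),
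$$\sum_IE\max_t\sup_IM_t^2\le Cah^{-1}\alpha_0(\alpha_0+h\alpha_1). \tag{14}$$
Write $G(m,m')=\iint G\,dm\,dm'$. The sum $\sum_{s<t}G(\nu_s^0,\nu_t^0)=\sum_t\nu_t^0(\phi_2M_{t-1})$ is a martingale, and $\sum_t\iota_t\omega_t(I)\le Cah$ for each cell. Treating $s>t$ in the same way, we obtain
$$E\Big(\sum_{s\ne t}G(\nu_s^0,\nu_t^0)\Big)^2\le Ca^2\alpha_0(\alpha_0+h\alpha_1). \tag{15}$$

For both kernels in the lemma, $\alpha_0+h\alpha_1\le Ch^{-1/2}$. For their increments, Eq. (11) and Young's inequality give $\alpha_0\le C\epsilon h^{-1/2}$ and $h\alpha_1\le C\epsilon^{1/2}h^{-1/2}$. Eq. (12) therefore yields
$$\sum_{s\ne t}G_h(\nu_s^0,\nu_t^0)\lesssim a\ell h^{-1/2},\qquad \|M_n\|_2\lesssim\sqrt a\,\ell h^{-1/2}.$$
With $\nu_t=u_t\delta_{X_t}$, the statistic in the lemma differs from the first of these by
$$G_h(\nu^0,\gamma)+G_h(\gamma,\nu^0)+G_h(\gamma,\gamma)-\sum_t\{G_h(\nu_t,\gamma_t)+G_h(\gamma_t,\nu_t)-G_h(\gamma_t,\gamma_t)\}.$$
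Here $|G_h(\nu^0,\gamma)|\le C\|M_n\|_2\|\gamma\|_2$ and $|G_h(\nu_t,\gamma_t)|\le Ch^{-1/2}|u_t|1_{\mathcal D}(X_t)\|\gamma_t\|_2$, with analogous bounds for the transposed terms. Young's inequality gives $|G_h(g,g)|\le C\|g\|_2^2$. By Eq. (13) and Cauchy–Schwarz, the difference is $\lesssim a\Gamma\ell h^{-1/2}+a\Gamma^2\lesssim a\Gamma W$. Q.E.D.

**Proof of Lemma 2.** We have $\partial^kK_h=(K^{[k]})_h$, where $K^{[0]}=K$ and $K^{[k+1]}=-(vK^{[k]})'$. For the admitted $k$, $K^{[k]}\in\mathcal K$. For $k\ge1$, integration by parts gives $\int v^jK^{[k]}=j^k\int v^jK$.

Let $|g|_h=\operatorname{ess\,sup}_{\mathcal C}(|g|+h|g'|)$. This norm is submultiplicative, and $\|fg\|_h\le C|f|_h\|g\|_h$. Write $K_h\xi=\lambda(1+\theta_h)$. Assumption 2.1 and Eq. (8), applied to $K^{[k]}$ and its derivative, give
$$|\partial^k\theta_h|_h\lesssim h+\epsilon_h. \tag{16}$$
The right side tends to zero uniformly, so $(1+\theta_h)^{-1}-1$ obeys the same bound.

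Next, $\widehat\mu_h-\mu=(v_h+b_h+s_h)/(1+\theta_h)$, where
$$\lambda(x)s_h(x)=\int K_h(y-x)\{\mu(y)-\mu(x)\}\zeta(dy)+\int K_h(y-x)Q(x,y)dy,$$
$$Q(x,y)=\{\mu(y)-\mu(x)\}\{\lambda(y)-\lambda(x)\}-\mu'(x)\lambda'(x)(y-x)^2.$$
The first integrand has total variation $O(1)$ in $y$, and so does $h$ times its $x$-derivative. For $|y-x|\le h$, Taylor's formula gives $|Q|+h|Q_x|\lesssim ah^3$. These facts hold with $K^{[k]}$ in place of $K$. Hence Eq. (8) gives
$$|\partial^ks_h|_h\lesssim h\epsilon_h+h^3\le\rho/\sqrt a.$$

Taylor's formula and Eq. (11) also give $|\partial^kb_h|_h\lesssim h^2$ and
$$\partial^kb_h=h^2\big(g_h+2^k\kappa\mu'\lambda'/\lambda\big)=2^kh^2B+o(h^2) \tag{17}$$
uniformly on $\mathcal C$, with $g_h$ as in Lemma 1(b). Eq. (10) and Lemma 1(a) give $\|\partial^kv_h\|_h\lesssim W/\sqrt a$. The claim follows by applying Leibniz's rule to
$$r_h=(v_h+b_h)\{(1+\theta_h)^{-1}-1\}+s_h/(1+\theta_h).\qquad\text{Q.E.D.}$$

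**Proof of Lemma 3.** Put $e_h=\widehat\mu_h-\mu$. Then $\partial^k(Nd_A)=\sum_{i+j=k}\binom ki\xi_{\mathcal C}(\partial^ie_h\,\partial^je_h)$. By Eq. (9) and Lemma 2,
$$\xi_{\mathcal C}(\partial^ie_h\,\partial^je_h)-\int_{\mathcal C}\partial^i(v_h+b_h)\,\partial^j(v_h+b_h)\,\lambda\lesssim\rho W\ll R.$$
We expand the integral. By Eq. (17), the product of the two bias terms contributes $2^kN\overline Bh^4+o_p(ah^4)$. By Lemma 1(b), the mixed products are $\lesssim\sqrt a\,h^2(\ell+\Gamma)\ll R$.

The product of the two noise terms is
$$\sum_{s,t}u_su_t\int_{\mathcal C}K_h^{[i]}(X_s-x)K_h^{[j]}(X_t-x)\frac{dx}{\lambda(x)}.$$
By Lemma 1(c) with $\phi=a/\lambda$, its off-diagonal part is $\lesssim(1+\Gamma)W\ll R$. By Eq. (13), the diagonal terms with $X_t$ within $h_1$ of an endpoint of $\mathcal C$ contribute $\lesssim h_1/h\ll R$. For every other $X_t$, the diagonal integral is
$$\frac{1_{\mathcal C}(X_t)}{h\lambda(X_t)}\Big(\int K^{[i]}K^{[j]}+O_p(h)\Big),$$
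uniformly. Finally, differentiating $\int K_h^2=k_2/h$ gives $\sum_{i+j=k}\binom ki\int K^{[i]}K^{[j]}=(-1)^kk_2$. The leading terms thus add up to $(-1)^kV/h+4^kN\overline Bh^4=\partial^kA$. Q.E.D.

**Proof of Lemma 4.** Let $w_h=K(0)/(hK_h\xi)$ and $q_h=(1-w_h)^{-2}-1$. By Eq. (16), uniformly on $\mathcal C$,
$$\partial^kq_h\lesssim\frac1{ah},\qquad \partial^k\Big(q_h-\frac{2K(0)}{h\lambda}\Big)\lesssim\frac{h+\epsilon_h}{ah}.$$
In particular, all leave-one-out denominators are positive with probability tending to one. The leave-one-out residual equals $(u_t-e_h(X_t))/(1-w_h(X_t))$. Expand its square, and separate the diagonal of $\nu_{\mathcal C}(v_h)$. This gives
$$D+2Z=-2\nu_{\mathcal C}(r_h)+\sum_{X_t\in\mathcal C}u_t^2\Big(q_h-\frac{2K(0)}{h\lambda}\Big)(X_t)+\xi_{\mathcal C}(q_he_h^2)-2\nu_{\mathcal C}(q_he_h).$$
Apply $\partial^k$. The first term is $\lesssim\rho W$ by Eq. (10) and Lemmas 1(a) and 2. The second is $\lesssim(h+\epsilon_h)/h\le\rho W$. Since $\xi_{\mathcal C}((\partial^je_h)^2)\lesssim W^2$, Cauchy–Schwarz bounds the last two by
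$$(W^2+\sqrt a\,W)/(ah)\lesssim\epsilon_hW^2\le\rho W.$$
Lemma 1(b), Lemma 1(c) and Eq. (17) give $\partial^kZ\lesssim(1+\Gamma)W+\sqrt a\,h^2(\ell+\Gamma)$. Now use Eq. (5). Q.E.D.

**Proof of Theorem 1.** (i) Under either condition, $\sup_{H_n}R/A=O_p(1)$. Lemma 4 gives $D\ll R$. With Lemma 3, both $Nd_A$ and $Nd_A+D$ equal $A(1+o_p(1))$ uniformly on $H_n$. Since $\widehat h$ minimizes $Nd_A+D$, the first claim follows.

Let $h^\dagger$ minimize $A$ over $H_n$. Because $\partial^2A\ge A$,
$$A(h)\ge A(h^\dagger)\{1+\tfrac12\log^2(h/h^\dagger)\},\qquad h\in H_n.$$
Hence $\widehat h/h^\dagger$ and $\widetilde h/h^\dagger$ tend to one in probability.

(ii) With probability tending to one, $h^\dagger=h^*$ and both minimizers are interior. They lie in a central range with arbitrarily high probability. The order of the infimum follows from $A(h^*)=5V/(4h^*)$.

By Lemma 3, $\partial^2(Nd_A)=(5V/h^*)(1+o_p(1))$ between $\widetilde h$ and $\widehat h$. The first-order conditions are $\partial(Nd_A)(\widetilde h)=0$ and $\partial(Nd_A)(\widehat h)=-\partial D(\widehat h)$. Taylor's formula in $\log h$ gives
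$$\log\frac{\widehat h}{\widetilde h}=-\frac{h^*}{5V}\partial D(\widehat h)(1+o_p(1)),\qquad N\{d_A(\widehat h)-d_A(\widetilde h)\}=\frac{h^*}{10V}\{\partial D(\widehat h)\}^2(1+o_p(1)). \tag{18}$$
Lemma 4 gives $\partial D(\widehat h)=O_p((1+\Gamma)a^{1/10})$, and $\Gamma^2=N\Delta^2$. Q.E.D.

**Proof of Corollary 1.** With probability tending to one, $A$ is decreasing on $H_n$. Thus $h^\dagger=\overline h_n$ and $A(h^\dagger)=(V/\overline h_n)(1+o_p(1))$. Q.E.D.

### A.2 Proofs of Section 4

**Proof of Lemma 5.** We may take $q\le4$. For bounded nonrandom $g$ supported in $\mathcal D$ and any stopping time $\tau\le n$, the von Bahr–Esseen inequality gives
$$\sum_{t\le\tau}\{u_t^2-\sigma^2(X_t)\}g(X_t)=O_p(a^{2/q}\|g\|_\infty). \tag{19}$$
With Assumption 2.2, this yields $V\xrightarrow{p}V_0$.

*Step (1): reduction to a fixed bandwidth.* Put $T=N/a$, $\phi=1_{\mathcal C}/p$ and $L=K^{[1]}$. Then $L$ is symmetric and $\int L^2=\int v^2K'^2$. Define
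$$U_t(x)=\sum_{s\le t}u_sL_h(X_s-x)\{\phi(X_s)+\phi(x)\},$$
$$Z_1(h)=\frac{\sqrt h}a\sum_tu_tU_{t-1}(X_t),\qquad Z_2=\frac{\nu_{\mathcal C}(B)}{\sqrt a}.$$
The nonrandom function $h^{-2}\partial b_h-2B$ tends to zero uniformly and is Lipschitz in $\log h$. Eq. (12) therefore applies to its $\nu^0_{\mathcal C}$-integral with $w=o(\sqrt a)$. Uniformly on central ranges,
$$\sqrt h\,\partial Z(h)=Z_1(h)/T+2\sqrt{ah^5}\,Z_2+o_p(1). \tag{20}$$
By Eq. (15) and chaining, $Z_1$ is asymptotically equicontinuous in $\log h$ there.

Let $s_1=2\int L^2\int_{\mathcal C}\sigma^4$, $s_2=\int_{\mathcal C}B^2\sigma^2p$ and $v(T)=\theta_1^2s_1T^2+\theta_2^2s_2T$, for real $\theta_1,\theta_2$. We claim that, for $h$ a fixed multiple of $h_0$ and compactly supported Lipschitz $\psi$,
$$E\big[\psi(T)\{e^{i\theta_1Z_1(h)+i\theta_2Z_2}-e^{-v(T)/2}\}\big]\to0. \tag{21}$$
This suffices. Indeed, $T$ is tight in $(0,\infty)$ and $ah_n^5=V_0/(4\overline BT)+o_p(1)$. Take a Lipschitz partition of unity in $T$ with small supports. On each support, Eq. (20) and equicontinuity let us fix $T$ and $h_n/h_0$ at corresponding nonrandom values. The error vanishes as the partition is refined. Eq. (21) then gives a normal limit with variance $s_1+4ah^5s_2T=s_1+V_0s_2/\overline B=\Sigma$, whatever the value of $T$.

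*Step (2): moments.* Multiply $u_t$ by the predictable indicator $\iota_t$ that $\xi_t(I)\le C_0a|I|$ for all intervals $I\subset\mathcal D$ with $|I|\ge h$. For large $C_0$, Assumption 4.2 gives $P(\psi(T)\ne0,\ \iota_n=0)\to0$. Write $\theta_1Z_1+\theta_2Z_2=\sum_td_t$, where
$$d_t=a^{-1/2}u_tg_{t-1}(X_t),\qquad g_t=\theta_1\sqrt{h/a}\,U_t+\theta_2B1_{\mathcal C}.$$
Note that $d_t=0$ unless $X_t\in\mathcal D$. At most $Cah$ terms enter $U_t(x)$. The Burkholder–Rosenthal inequality gives, for almost every $x$,
$$E\max_t(|U_t(x)|+h|U_t'(x)|)^q\le C(a/h)^{q/2}. \tag{22}$$
Since $\sup_I|U_t|\le|I|^{-1}\int_I|U_t|+\int_I|U_t'|$, we get $E\max_t\sup_I|g_t|^q\le C$ on each cell. Therefore
$$E\sum_t|d_t|^q\le Ca^{1-q/2}. \tag{23}$$

*Step (3): quadratic variation.* We show that $\sum_td_t^2=v(T)+o_p(1)$ on $\{\iota_n=1\}$. By Eq. (23) and the von Bahr–Esseen inequality, it suffices to consider $a^{-1}\sum_t(\sigma^2g_{t-1}^2)(X_t)$.

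Fix $b>0$. Let $\tau_0=0$, and let $\tau_j$ be the date of visit number $j\lceil ba\rceil$ to $\mathcal D$, or $n$ if there is none. At most $C/b$ blocks $(\tau_j,\tau_{j+1}]$ are needed. By Assumption 4.2, each block has at most $(Cb+o_p(1))ah$ observations in any cell. The proof of Eq. (14), applied within a block, gives
$$h\sum_IE\max_{\tau_j\le t\le\tau_{j+1}}\sup_I(g_t-g_{\tau_j})^2\le Cb.$$
Hence
$$a^{-1}\sum_j\sum_{\tau_j<t\le\tau_{j+1}}(g_{t-1}-g_{\tau_j})^2(X_t)\le(Cb+o_p(1))Y_b,\qquad EY_b\le C.$$
So we may replace $g_{t-1}$ by $g_{\tau_j}$ within each block, with an error that vanishes as $b\to0$.

Next, approximate the uniformly continuous functions $\sigma$ and $B$ by constants on cells. Apply Eq. (8) to each block, as Assumption 4.2 permits, and use Eq. (22). The contribution of block $j$ is then
$$\frac{N_{\tau_{j+1}}-N_{\tau_j}}a\int\sigma^2g_{\tau_j}^2\,p+o_p(1).$$
Expand $\int\sigma^2g_\tau^2p$ for $\tau=\tau_j$. The mixed term is $\sqrt{h/a}$ times a martingale with variance $O(a)$, so it is $O_p(\sqrt h)$. The off-diagonal part of $(h/a)\int\sigma^2U_\tau^2p$ is a sum of four quadratic forms covered by Eq. (15) and optional stopping. It is also $O_p(\sqrt h)$. In the diagonal part, points near the endpoints of $\mathcal C$ are negligible by Eq. (13). By Eq. (19) and Assumption 4.2, that part equals
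$$\frac{4\int L^2}a\sum_{t\le\tau}u_t^2(\phi^2\sigma^2p)(X_t)+o_p(1)=2s_1\frac{N_\tau}a+o_p(1).$$
The sum over blocks is thus, up to $o_p(1)$, a Riemann sum with mesh $O(b)$ for $\int_0^T(2\theta_1^2s_1y+\theta_2^2s_2)dy=v(T)$. Let $b\to0$.

*Step (4): characteristic functions.* We use the product device of McLeish (1974). Set $d_t=0$ after $\sum_sd_s^2$ first exceeds $1+\sup\{|v(y)|:\psi(y)\ne0\}$. By Step (3), this changes nothing on $\{\psi(T)\ne0\}$, outside an event of vanishing probability.

Let $\Pi_t=\prod_{s\le t}(1+id_s)$. Then $|\Pi_{t-1}|\le C$ whenever $d_t\ne0$, and $\Pi_n$ is bounded in $L^2$. Put $\widetilde\psi=\psi e^{-v/2}$. Since $1+ix=\exp(ix+x^2/2+O(|x|^3))$, Eq. (23) and Step (3) give
$$E\big|\widetilde\psi(T)\Pi_n-\psi(T)e^{i\sum_td_t}\big|\to0.$$
Let $F_t=E[\widetilde\psi(T)|\mathcal F_t]$. Since $\Pi_t-\Pi_{t-1}=i\Pi_{t-1}d_t$ is a martingale difference, for every $y>0$,
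$$\begin{aligned}|E\widetilde\psi(T)(\Pi_n-1)|&\le CE\sum_t|F_t-F_{t-1}||d_t|\\&\le\frac{Cy}{\sqrt a}E\sum_t1_{\mathcal D}(X_t)|F_t-F_{t-1}|+C\Big(E\sum_td_t^21\{|d_t|>y/\sqrt a\}\Big)^{1/2}.\end{aligned}$$
The first term tends to zero by Assumption 4.3. The second is at most $Cy^{1-q/2}$ by Eq. (23). Letting $y\to\infty$ proves Eq. (21). Q.E.D.

**Proof of Theorem 2.** Lemma 4 and Eq. (5) give $\partial D(\widehat h)=-2\partial Z(\widehat h)+O_p(a^\delta)$, and $\delta<1/10$. By Lemma 5, $\sqrt{h^*}\,\partial D(\widehat h)\xrightarrow{d}\mathcal N(0,4\Sigma)$. Insert this in Eq. (18) and use Eq. (4). Q.E.D.

**Proof of Proposition 1.** Assumption 2 holds by Proposition 4. Assumption 3 holds for the natural filtration with $\gamma_t=\delta_n/|\mathcal D|$, which gives the order of $\Delta$.

Let a superscript $0$ refer to the model with errors $z_t$. Adding $\delta_n$ to the responses leaves $CV$ unchanged and adds $\delta_n$ to $e_h^0$. Hence $\partial D=\partial D^0-2\delta_n\xi_{\mathcal C}(\partial e_h^0)$. On central ranges, Lemma 4 gives $\partial D^0=O_p(n^{1/10})$. Since $B=\kappa$, Eqs. (9) and (17) and Lemmas 1(b) and 2 give
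$$\xi_{\mathcal C}(\partial e_h^0)=2\kappa Nh^2(1+o_p(1))+O_p(\sqrt n).$$
Thus $\partial D(\widehat h)=-4\delta_n\kappa Nh^{*2}(1+o_p(1))$. Insert this in Eq. (18) and use $N\kappa^2h^{*5}=(V/4)(1+o_p(1))$. Q.E.D.

### A.3 Proofs of Section 5

**Proof of Proposition 2.** Let $P$ be the transition kernel, and let $E_x$ refer to $X_1=x$. Put $a(m)=\sup_xE_xN_m$ and $a=a(n)$. The function $a(\cdot)$ is nondecreasing, subadditive and unbounded. The Markov property gives $EN^k\le k!\,a^k$.

A finite union of small sets is petite. Hence there are $m_0$, $c>0$ and a probability $\upsilon$ such that
$$m_0^{-1}\sum_{k=1}^{m_0}P^k(x,\cdot)\ge c\,\upsilon,\qquad x\in\mathcal D \tag{24}$$
(Meyn and Tweedie (2009), Propositions 5.5.5 and 5.5.6). The results of Steps (1) and (4) below are due to Neveu (1972) and Chen (1999). We include the short arguments.

*Step (1): Poisson's equation.* The resolvent $\overline P=\sum_{k\ge0}2^{-k-1}P^k$ dominates $s\otimes\upsilon$, where $s=c'1_{\mathcal D}$ for some $c'>0$. Let $\mathcal G=\sum_{j\ge0}(\overline P-s\otimes\upsilon)^j$. Then $\mathcal Gs\le1$ by telescoping, and $\upsilon\mathcal G$ is a multiple of $\pi$ (Nummelin (1984), Section 5.2).

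For $|g|\le1_{\mathcal D}$, put $\overline g=g-\pi(g)1_{\mathcal C}$. Then $\mathcal G\overline g$ is bounded and $(\mathrm{Id}-\overline P)\mathcal G\overline g=\overline g$. Since $\mathrm{Id}-\overline P=(\mathrm{Id}-P)\overline P$, we have $\overline g=G-PG$ with $|G|\le C$. Thus $Q_m=\sum_{t\le m}\overline g(X_t)$ stays within $C$ of a centered martingale. In particular, for every initial law,
$$\Big|E\sum_{t\le m}g(X_t)-\pi(g)EN_m\Big|\le C. \tag{25}$$

*Step (2): counts.* Take $g=1_I$, an even $k\ge2$, and $\overline Q=1+\max_{m\le n}|Q_m|$. Taylor's formula and summation by parts give
$$Q_n^k\le k\sum_t(Q_t^{k-1}-Q_{t-1}^{k-1})(Q_n-Q_t)+C\overline Q^{\,k-2}\sum_t|\overline g(X_t)|.$$
The conditional mean of $Q_n-Q_t$ given $X_1,\dots,X_t$ is bounded, and $\sum_t|\overline g(X_t)|\le Q_n+2\pi(I)N$. The inequalities of Doob and Hölder now give
$$\|\overline Q\|_k^k\le C\|\overline Q\|_k^{k-2}\big(\|\overline Q\|_k+a|I|\big).$$
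Hence $\|\overline Q\|_k\le C_k(1+a|I|)^{1/2}$. Apply Markov's inequality, with $k>2/\delta$, to the $O(a^2)$ intervals with endpoints on a grid of mesh $1/a$. Any other interval lies between two of these whose lengths differ by $O(1/a)$. This proves the bound in Assumption 4.2. Eq. (25) gives $E\xi(\mathcal D)=O(a)$.

*Step (3): return times.* Let $P_*$ denote the law of the chain started from $\pi(\cdot\,|\mathcal D)$. Under $P_*$, the gaps $l_1,l_2,\dots$ between visits to $\mathcal D$ are identically distributed. For $g(x)=1_{\mathcal D}(x)E_x\min(l_1/j,1)$, the Markov property gives $E_x\sum_{t\le j}g(X_t)\le2$. Eq. (25) then yields
$$E_*\min(l_1/j,1)\le C/a(j). \tag{26}$$
Consequently $P_*(a(l_1)\ge y)\le C/y$ and $E_*a(l_1\wedge n)\le C\log(1+a)$.

Eq. (24) defines a trial at any visit to $\mathcal D$. Run the chain for an independent uniform number of steps in $\{1,\dots,m_0\}$. Accept the endpoint with probability equal to the density of $c\upsilon$ with respect to the left side of Eq. (24). Each trial succeeds with probability $c$. Repeat at the next available visit until a trial succeeds, and call its ending date $\tau+1$.

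From any starting point, $X_t'=X_{\tau+t}$ is then the chain with initial law $\upsilon$. The count $J=\xi_\tau(\mathcal D)$ is at most $m_0$ times a geometric variable.

*Step (4): growth of $N$.* Under $P_*$, visit number $k$ of $X'$ to $\mathcal D$ is visit number $J+k$ of $X$. By Eq. (26), the probability that $X'$ makes fewer than $k$ visits by time $n/2$ is at most
$$P_*(J>k)+P_*(l_1+\dots+l_{2k}\ge n/2)\le C/k^2+Ck/a.$$
The law of $X'$ does not depend on the initial law, and $P(\tau\le n/2)\to1$. Taking $k=\lceil\epsilon a\rceil$ with small $\epsilon$ gives $a/\xi(\mathcal D)=O_p(1)$. By Step (2), $a/N=O_p(1)$, so Assumption 2.1 holds.

*Step (5): Assumption 4.3.* Fix $t$ and put $m=n-t$. Then $F_t=\Phi(X_{t+1})$, where $\Phi(y)=E_y\psi((j+N_m)/a)$ is evaluated at the $\mathcal F_{t-1}$-measurable count $j=N_t$. Let $N_m'$ count the visits of $X'$ to $\mathcal C$. Since $N_m\le J+N_m'$,
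$$|\Phi(y)-\upsilon(\Phi)|\le\frac CaE_y|N_m-N_m'|\le\frac Ca\big(2E_yJ+E_\upsilon N_m-E_yN_m\big).$$
Also $\int P(x,dy)E_yN_m\ge E_xN_m-1$. Since $N_m\ge N'_{(m-\tau)^+}$, the Markov property gives
$$E_\upsilon N_m-E_xN_m\le E_xa(\tau\wedge n)=:\chi(x)\le a.$$
It follows that $E[|F_t-F_{t-1}|\,|\mathcal F_{t-1}]\le C(1+\chi(X_t))/a$. By Eq. (25), the expectation in Assumption 4.3 is at most $C(1+E_*a(\tau\wedge n))$.

Under $P_*$ we have $\tau\le l_1+\dots+l_J$. By subadditivity, for every integer $k\ge1$,
$$E_*a(\tau\wedge n)\le Ck\log(1+a)+Ca/k^2.$$
Taking $k=\lceil a^{1/3}\rceil$ makes this $o(\sqrt a)$. Q.E.D.

The last two proofs use the following fact. Suppose that $X_t$ has conditional densities $f_t$, and that $\Lambda_m=\sum_{t\le m}f_t$ satisfies $\sup_{\mathcal D}\Lambda_n=O_p(a)$. Then
$$\max_{m\le n}\sup_I\frac{|\xi_m(I)-\int_I\Lambda_m|}{(1+a|I|)^{1/2}}=O_p(\log a). \tag{27}$$
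To see this, stop before $\sup_{\mathcal D}\Lambda_m$ exceeds $C_0a$. For each $I$, Freedman's (1975) inequality bounds the probability that the maximal deviation exceeds $y$ by $2\exp\{-y^2/(2C_0a|I|+2y)\}$. Then use a grid as in Step (2) above.

**Proof of Proposition 3.** Fourier bounds and martingale projections are standard tools for such sums; see Jeganathan (2004) and Duffy (2015). Write $E_s=E[\,\cdot\,|\mathcal F_s]$ and $m_t=S_t-e_t$. We take $X_t=S_t$, since lagging changes each count by at most one.

*Step (1): densities.* Since $f'$ is integrable and $e_t$ has finite variance, its characteristic function satisfies $|\widehat f(z)|\le(1+cz^2)^{-1/2}$. Fix a large $k_0$. For $k_0\le m\le t\le n$ and $0\le l\le4$,
$$\int|z|^l\prod_{t-m\le i<t}|\widehat f(c_iz)|\,dz\le C\big(m^{1/2}t^{\alpha-1/2}\big)^{-l-1}, \tag{28}$$
even if two factors are omitted. Indeed, at least $m/4$ remaining indices have $|c_i|\ge ct^{\alpha-1/2}$. With $l=0$, this bounds the density of the corresponding weighted sum of shocks. In particular, for $i<t$ and bounded integrable $g\ge0$,
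$$Eg(S_t)+E[(1+\varepsilon_i^2)g(m_t)]\le C(\|g\|_1+\|g\|_\infty)t^{-\alpha}. \tag{29}$$

*Step (2): a maximal inequality.* Fix $x\in\mathcal D$. Let $G_t=f'(x-m_t)$ and $j=0$. In case (i), also allow $G_t=f_1(x-m_t)$ with $j=0$, where $f_1(y)=E[\varepsilon_t|e_t=y]f(y)$, or $G_t=\varepsilon_{t-j}f(x-m_t)$ with $j\ge1$. We show that
$$\Big\|\max_{m\le n}\Big|\sum_{t\le m}G_t\Big|\Big\|_2\le C(1+j)\sqrt a. \tag{30}$$
By Eq. (29), $EG_t^2\le Ct^{-\alpha}$. For $k\ge j+k_0$ and $s=t-k\ge0$, we have $E_sG_t=g_k(x-S_{t|s})$, where $S_{t|s}=S_t-\sum_{i<k}c_ie_{t-i}$ and
$$|\widehat g_k(z)|\le C(1+j)|z|\prod_{0<i<k,\ i\ne j}|\widehat f(c_iz)|.$$
The factor $|z|$ comes from the derivative $f'$, or from $|E\varepsilon_te^{ize_t}|\le C|z|$. Eq. (28) gives
$$\|g_k\|_\infty\le C(1+j)k^{-2\alpha},\qquad \|g_k'\|_2^2\le C(1+j)^2k^{-5\alpha}.$$

For $s>k_0$, the density of $S_{t|s-1}$ is at most $Cs^{-1/2}t^{1/2-\alpha}$, and $S_{t|s}=S_{t|s-1}+c_ke_s$. Hence
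$$E(E_sG_t-E_{s-1}G_t)^2\le Cs^{-1/2}t^{1/2-\alpha}c_k^2\|g_k'\|_2^2\le C(1+j)^2k^{-1-3\alpha}s^{-1/2}t^{1/2-\alpha}.$$
For fixed $k$, these projections are martingale differences in $t$. Their variances sum to at most $C(1+j)^2k^{-1-3\alpha}a$. For $k<j+k_0$ they sum to at most $\sum_tEG_t^2\le Ca$.

Decompose $G_t=E_{k_0}G_t+\sum_{k_0<s\le t}(E_s-E_{s-1})G_t$, apply Doob's inequality for each $k$, and sum over $k$. The series $\sum_kk^{-(1+3\alpha)/2}$ converges because $\alpha>1/3$. For the same reason,
$$\sum_t\|E_{k_0}G_t\|_2\le C(1+j)\sum_{k\le n}k^{-2\alpha}\le C(1+j)\sqrt a.$$
This proves Eq. (30).

*Step (3): counts.* Here $\Lambda_m(x)=\sum_{t\le m}f(x-m_t)$. Eq. (29) gives $E\sup_{\mathcal D}\Lambda_n=O(a)$. Eq. (30) gives $\max_m\int_{\mathcal D}|\Lambda_m'|=O_p(\sqrt a)$. Using Eq. (27) with $I=\mathcal C$, we find $\Lambda_m=N_m/|\mathcal C|+O_p(\sqrt a\log a)$ uniformly. Eq. (27) for general $I$ now gives Assumptions 2.2 and 4.2.

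*Step (4): growth of $N$.* Let $\varphi_b$ be the $\mathcal N(0,b^2)$ density. Put $b=\epsilon n^\alpha$ and $g=1_{\mathcal C}-|\mathcal C|\varphi_b$. Then $|\widehat g(z)|\le C\min(1,b|z|)$, so Eq. (28) gives
$$|E_sg(S_{s+k})|\le C\min(k^{-\alpha},bk^{-2\alpha}).$$
Let $T_\epsilon=|\mathcal C|n^{-1}\sum_t\varphi_\epsilon(n^{-\alpha}S_t)$, so that $N/a-T_\epsilon=a^{-1}\sum_tg(S_t)$. Expanding the square and using Eq. (29), we obtain
$$\limsup_nE(N/a-T_\epsilon)^2\le C\int_0^1\min(v^{-\alpha},\epsilon v^{-2\alpha})dv, \tag{31}$$
which tends to zero with $\epsilon$.

For fixed $\epsilon$, the variables $T_\epsilon$ are bounded. By Assumption 5.3 and dominated convergence, their moments converge to those of $|\mathcal C|\int\varphi_\epsilon\mathcal L$, where $\mathcal L$ is the occupation density. Hence $N/a\xrightarrow{d}|\mathcal C|\mathcal L(0)>0$, which gives Assumption 2.1.

*Step (5): part (i).* We have
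$$\gamma_t(x)=f_1(x-m_t)+\sum_{j\ge1}\psi_j\varepsilon_{t-j}f(x-m_t).$$
Eqs. (29) and (30) give $E\int_{\mathcal D}\{(\sum_t\gamma_t)^2+\sum_t\gamma_t^2\}\le Ca$. Therefore $\Delta^2=O_p(N^{-1})$.

On $\mathcal D$, the density of $\sum_t\omega_t$ is at most $C\sum_t\{1+(u_t-\varepsilon_t)^2\}/(1+m_t^2)$. Its mean is $O(a)$ by Eq. (29), which gives Assumption 3.2. Finally, $P(|u_t|>c\,|\mathcal F_{t-1},e_t)\ge c$. So at least $cN-O_p(\sqrt a)$ observations in $\mathcal C$ have $|u_t|>c$, which gives Assumption 3.3.

*Step (6): part (ii).* Changing $e_t$ by $y$ changes $T_\epsilon$ by at most $C_\epsilon n^{-\min(\alpha,1/2)}|y|$. Since $X_t=S_{t-1}$ is predictable, the expectation in Assumption 4.3 with $\psi(T_\epsilon)$ in place of $\psi(N/a)$ is at most $C_\epsilon an^{-\min(\alpha,1/2)}$. This is $o(\sqrt a)$ because $\alpha>1/3$.

By Cauchy–Schwarz and the orthogonality of martingale differences, the replacement changes that expectation by at most $C\sqrt a\,\|N/a-T_\epsilon\|_2$. Now use Eq. (31). Q.E.D.

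**Proof of Proposition 4.** The derivative bounds give $\sup_{\mathcal D}(\lambda+|\lambda'|+|\lambda''|)\le C\inf_{\mathcal D}\lambda$. Stop the martingale $N_m-\int_{\mathcal C}\Lambda_m$ when $\int_{\mathcal C}\Lambda_m$ first exceeds $C_0a$. Its variance is at most $C_0a+1$, so
$$P\Big(\int_{\mathcal C}\lambda>C_0a\Big)\le P(N>C_0a/2)+o(1).$$
Thus $\sup_{\mathcal D}\lambda=O_p(a)$, and Eq. (27) gives Assumption 2.2. It also gives $\int_{\mathcal C}\lambda=N+o_p(a)$, from which Assumption 2.1 follows. Q.E.D.

## References

F. M. Bandi, V. Corradi, and D. Wilhelm. Data-driven bandwidth selection for nonparametric nonstationary regressions. Working paper, 2011.

F. M. Bandi, V. Corradi, and D. Wilhelm. Possibly nonstationary cross-validation. cemmap working paper CWP11/16, 2016.

K. Benhenni, D. A. Girard, and S. Louhichi. On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164, 2021.

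X. Chen. How often does a Harris recurrent Markov chain recur? *The Annals of Probability*, 27, 1999.

S. Delattre and S. Gaïffas. Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications*, 121, 2011.

J. A. Duffy. Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. arXiv:1505.01787, 2015.

D. A. Freedman. On tail probabilities for martingales. *The Annals of Probability*, 3, 1975.

W. Härdle, P. Hall, and J. S. Marron. How far are automatically chosen regression smoothing parameters from their optimum? *Journal of the American Statistical Association*, 83, 1988.

W. Härdle and J. S. Marron. Optimal bandwidth selection in nonparametric regression function estimation. *The Annals of Statistics*, 13, 1985.

W. Härdle and P. Vieu. Kernel regression smoothing of time series. *Journal of Time Series Analysis*, 13, 1992.

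P. Jeganathan. Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *The Annals of Probability*, 32, 2004.

H. A. Karlsen, T. Myklebust, and D. Tjøstheim. Nonparametric estimation in a nonlinear cointegration type model. *The Annals of Statistics*, 35, 2007.

H. A. Karlsen and D. Tjøstheim. Nonparametric estimation in null recurrent time series. *The Annals of Statistics*, 29, 2001.

D. L. McLeish. Dependent central limit theorems and invariance principles. *The Annals of Probability*, 2, 1974.

S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

J. Neveu. Potentiel markovien récurrent des chaînes de Harris. *Annales de l'Institut Fourier*, 22, 1972.

E. Nummelin. *General Irreducible Markov Chains and Non-negative Operators*. Cambridge University Press, 1984.

Y. Sun and Q. Li. Data-driven bandwidth selection for nonstationary semiparametric models. *Journal of Business & Economic Statistics*, 29, 2011.

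Q. Wang. Martingale limit theorem revisited and nonlinear cointegration. *Econometric Theory*, 30, 2014.

Q. Wang and P. C. B. Phillips. Structural nonparametric cointegrating regression. *Econometrica*, 77, 2009.

Q. Wang and P. C. B. Phillips. Optimal bandwidth selection in nonlinear cointegrating regression. *Econometric Theory*, 39, 2023.

Y. Xia and W. K. Li. Asymptotic behavior of bandwidth selected by the cross-validation method for local polynomial fitting. *Journal of Multivariate Analysis*, 83, 2002.
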